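# Learning Potts Models from the Leaves of an Unknown Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a bounded-degree Potts model on $n$ sites from sequences that are related by descent, as the members of a protein family are. Only present-day sequences are observed. Known guarantees require either independent equilibrium samples or a recorded trajectory of the dynamics, and such data provide neither. We give a polynomial-time algorithm that estimates every parameter to within $\varepsilon$ from $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)\log n$ leaves of an unknown birth–death tree, for all $\varepsilon\gtrsim n^{-1/4}$. This is optimal up to the factor $\mathrm{polylog}(1/\varepsilon)$. The substitution process can be any unknown, local, reversible chain with bounded positive rates. It need not mix, and the ancestral sequences can be adversarial.

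The algorithm looks for small clades in which one site has changed twice. The second change either repeats the first on another branch or undoes it, and detailed balance determines the odds of the two outcomes. Comparing these odds on the two sides of a change at a second site isolates a single coupling. We then remove the bias due to unseen substitutions by extrapolating to clades of height zero, with Hamming distance in the role of time.

## 1 Introduction

A *Potts model* on $n$ sites over the alphabet $\Sigma=\{0,\dots,q-1\}$ is a distribution of the form

$$\mu(x)\propto\exp\Big(\sum_i\theta_i(x_i)+\sum_{i<j}J_{ij}(x_i,x_j)\Big),\qquad x\in\Sigma^n .$$

The *fields* $\theta_i$ and *couplings* $J_{ij}$ are unique under the normalization $\theta_i(0)=J_{ij}(0,b)=J_{ij}(a,0)=0$, which we adopt. We write $J_{ji}(b,a)=J_{ij}(a,b)$. The pairs with $J_{ij}\ne0$ form the *interaction graph*. For bounded degrees and constant-size interactions, this graph can be learned in polynomial time from $O(\log n)$ independent samples [Bre15, VMLC16, KM17].

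A leading application is direct coupling analysis, which fits a Potts model to an alignment of related proteins and predicts physical contacts from the large couplings [MPL+11, ELL+13]. Here the samples are far from independent. They are the leaves of an evolutionary tree, and common ancestry creates correlations between sites that do not interact. This difficulty was raised at least as early as [LGLS99] and has been studied ever since [OL14, QC18, RBW19, DLB23]. To our knowledge, no method was known to recover the couplings from such data with a finite-sample guarantee.

Ignoring the tree is costly even when all couplings vanish. Let $q=2$, put $\sigma_i=2x_i-1$, draw the root uniformly, and resample each site uniformly at rate one along a tree of age $T$. The values of $\sigma_1\sigma_2$ at any two leaves have correlation at least $e^{-4T}$. Their average therefore has standard deviation at least $e^{-2T}$. If lineages split at rate $b$, there are $m=e^{bT}$ leaves in expectation, so the error is at least $m^{-2/b}$. For large $b$ this is much worse than $m^{-1/2}$. With strong couplings, the dynamics may take exponentially long in $n$ to mix, and then no leaf need resemble a sample from $\mu$. We therefore ask:

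> *Can a sparse Potts model be learned from the leaves of an unknown phylogeny with about as few sequences as in the independent case, however slowly the evolutionary process mixes?*

We show that it can, for a class of random phylogenies that includes the Yule and birth–death models.

### 1.1 Results

We first specify how sequences change and how lineages split. Fix integers $q\ge2$ and $d\ge1$, and a number $0<\kappa\le1$. Let $x^{i\to a}$ denote $x$ with its $i$th letter set to $a$.

**Definition 1.1 (Substitution process).** Let $G$ be a graph of maximum degree $d$ that contains the interaction graph. A *substitution process* for $\mu$ is a continuous-time Markov chain on $\Sigma^n$ that changes one site at a time. Its rates $c(x,x^{i\to a})$, for $a\ne x_i$, satisfy three conditions.

1. They lie in $[\kappa,1/\kappa]$.
2. They depend on $x$ only through site $i$ and its neighbors in $G$.
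3. They obey detailed balance: $\mu(x)c(x,y)=\mu(y)c(y,x)$.

For bounded parameters, the definition covers Glauber dynamics, Metropolis dynamics and mutation–selection rates of Halpern–Bruno type [HB98], with site-specific speeds. It allows any fixed temperature.

**Definition 1.2 (Phylogenetic sample).** Call the time before the present *height*. At height $1$ there are $N$ *founders*, carrying arbitrary sequences. From then on, each lineage at height $t$ splits in two at rate $\beta(t)$, independently of other lineages and of the sequences. Given the resulting trees, sequences follow the substitution process independently along the branches and are copied at splits. The sample is the unordered list of the $m$ sequences at height $0$.

We assume that $\beta:[0,1]\to[\kappa,1/\kappa]$ is continuous, and that it extends holomorphically to $|t|<\kappa$ with modulus at most $1/\kappa$.

A constant $\beta$ gives Yule trees. We always have $N\le m$ and $\mathbb E\,m\le e^{1/\kappa}N$. The founders summarize all earlier history, about which we assume nothing. The learner knows $q,d,\kappa$, but not the trees, the founders, $\beta$, $G$ or $c$. Throughout, $C$ denotes a sufficiently large constant depending only on $q,d,\kappa$. Its value may change between occurrences.

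**Theorem 1.3 (Main theorem, structure learning).** *Let $0<\alpha,\delta\le1/2$, and suppose that every nonzero $J_{ij}$ has an entry of magnitude at least $\alpha$. If*

$$N\ge\frac{C\log^{68}(2/\alpha)\,\log(n/\delta)}{\alpha^2}\qquad\text{and}\qquad n\ge C\big(\alpha^{-4}+\log(N/\delta)\big),$$

*then a polynomial-time algorithm recovers the interaction graph from a phylogenetic sample with probability at least $1-\delta$.*

No mixing time appears in the bound. The condition on $n$ asks that the sequences be long enough for close relatives to be recognized. The theorem follows from the next one by taking $\varepsilon=\alpha/3$ and thresholding at $\alpha/2$.

**Theorem 1.4 (Main theorem, parameter learning).** *Let $0<\varepsilon,\delta\le1/2$, and suppose that*

$$N\ge\frac{C\log^{68}(2/\varepsilon)\,\log(n/\delta)}{\varepsilon^2}\qquad\text{and}\qquad n\ge C\big(\varepsilon^{-4}+\log(N/\delta)\big).$$

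*With probability at least $1-\delta$, Algorithm 1 estimates every $J_{ij}(a,b)$ and every $\theta_i(a)$ to within $\varepsilon$. It uses at most $C(m^2n+mn^2)$ arithmetic operations.*

For a single tree, the guarantee can be stated in terms of the number of observed sequences.

**Corollary 1.5 (Birth–death trees).** *Grow a birth–death tree for time at least $1$ from an arbitrary root sequence, and sample each surviving lineage independently with a fixed positive probability. Let $n\ge C\varepsilon^{-4}$, where the constants may now also depend on the birth, death and sampling parameters. Outside an event of probability $\delta$, Algorithm 1 is $\varepsilon$-accurate whenever*

$$C\varepsilon^{-2}\log^{68}(2/\varepsilon)\log(n/\delta)\ \le\ m\ \le\ \delta e^{n/C}.$$

Section 6 contains two negative results. First, $N=\Omega(\varepsilon^{-2}\log n)$ is necessary even if the whole evolutionary history is revealed. Second, close relatives are essential in this model. Without recent splits the graph is not identifiable. With them, pseudolikelihood can still converge to a spurious edge.

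**Remark 1.6 (On scope).** The constant $C$ is very large, and we make no claim of practicality. Our proof uses the randomness of the recent branching times. Worst-case trees, such as balanced trees with long branches, remain open.

### 1.2 Related work

**Potts models and phylogeny.** The usual correction for shared ancestry is to downweight similar sequences [MPL+11, ELL+13]. Other proposals remove leading eigenvectors of the covariance matrix [QC18] or adjust the inference using the tree [OL14, RBW19]. Their support comes from approximate analyses and experiments.

Comparing close relatives to cancel inherited effects goes back to Felsenstein's contrasts [Fel85]. CherryML [PDB+23] uses pairs of nearby leaves to fit rate matrices for single sites or for given pairs of sites. Recent papers examine the converse question of how couplings affect tree reconstruction [LMS+26, CMLC26].

**Learning from dynamics.** Bresler, Gamarnik and Shah [BGS18] introduced the use of short time windows, in which a pair of sites is rarely disturbed by its neighbors. Gaitonde, Moitra and Mossel [GMM25a] test an edge using two updates of one site on either side of an update of the other. Our double comb is a branching analogue of their pattern.

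The closest result is [GMM25b], which learns Ising models from the flips of a reversible chain using short-time expansions and detailed balance. We use both of those ideas. All of these algorithms observe a configuration and then its future. In our data no sequence is an ancestor of another, and no substitution or time stamp is recorded.

| Result | Data | Needs equilibrium | Needs the history |
|---|---|---|---|
| [Bre15, VMLC16, KM17] | independent samples | yes | no |
| [BGS18, GMM25a] | trajectory with all update times | no | yes |
| [GMM25b] | trajectory of flips | no | yes |
| Theorem 1.4 | unordered leaves | no | no |

**Other tools.** Polynomial extrapolation of local observables to time zero is used in quantum Hamiltonian learning [SMD+24]. Our weights are classical boundary kernels. Our sample lower bound follows the scheme of Shen, Wu, Majid and Moitra [SWMM26], who apply Fano's inequality to models that differ on single edges of a matching.

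## 2 Technical Overview

**One change is not enough.** Let $y=x^{j\to b}$, where $x_j=0$. Detailed balance gives $c(x,y)/c(y,x)=\mu(y)/\mu(x)$, which suggests comparing the numbers of substitutions in the two directions. These numbers also depend on how often lineages visit $x$ and $y$. Out of equilibrium, the visit frequencies are controlled by the founders.

**Repeats and reversals.** Consider instead a short clade with ancestor $x$ in which site $j$ changes twice. In a *repeat*, the change $x\to y$ occurs on two separate branches. In a *reversal*, $x\to y$ is followed by $y\to x$. Up to branch lengths, their probabilities are about $c(x,y)^2$ and $c(x,y)c(y,x)$. Both events start from the same state, so its frequency cancels. Their ratio is $\mu(y)/\mu(x)$, whatever the form of the rates. Six leaves suffice to distinguish the two events.

**Isolating one coupling.** The ratio still depends on all the neighbors of $j$. We therefore take two sister clades, one with a repeat at $j$ and the other with a reversal. We also require site $i$ to change from $0$ to $a$ on the branch leading to one of them. The odds that this is the clade with the repeat tend to $e^{J_{ij}(a,b)}$ as the height tends to zero, for every background sequence.

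**Extrapolating to height zero.** In a clade of height $s$, unseen substitutions cause a relative error of order $s$. Clades with $s\le\varepsilon$ are too rare to give a good sample bound. However, the expected number of patterns at height $s$ is holomorphic on a disc whose radius does not depend on $n$. We can thus use all clades up to a constant height. Signed polynomial weights of degree $K$ reduce the bias exponentially in $K$, while increasing the noise only polynomially.

**Doing without the tree.** Among the descendants of a recent ancestor, Hamming distance concentrates around an increasing function of the height of the common ancestor. This reveals the small clades. The function is unknown and varies with the ancestor, so it does not reveal their heights. But it is holomorphic and vanishes at zero, so we can extrapolate in Hamming distance directly. Its unknown slope cancels from the odds.

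## 3 Preliminaries

Let $\mathrm{dist}(x,y)$ be the fraction of sites at which $x$ and $y$ differ. The generator of the substitution process is $L=\sum_iL_i$, where

$$L_ig(x)=\sum_{a\ne x_i}c(x,x^{i\to a})\big(g(x^{i\to a})-g(x)\big),$$

and its semigroup is $P_t=e^{tL}$. We fix the constants

$$R=q\Big(\kappa+\frac1\kappa\Big),\qquad \rho=\frac1{900Rd},\qquad H=\frac{\kappa\rho^2}{64q^2},\qquad p=\kappa He^{-RH},\qquad h=\frac p2 .$$

Note that $\rho<\kappa$, $H\le\rho/4$, $RH\le1$ and $h\le\kappa H/2$.

### 3.1 The substitution process

We realize the process with two independent Poisson clocks per site. The *refresh* clock has rate $q\kappa$ and writes a uniformly random letter. The other clock has rate $q/\kappa$ and proposes a uniformly random letter $a$. If $a\ne x_i$, the proposal is accepted with probability $\kappa(c(x,x^{i\to a})-\kappa)$. This gives the correct rates, and each site rings at total rate $R$.

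**Lemma 3.1.** *Let $X$ be the state after time $H$, from any starting sequence. For all $y\in\Sigma^n$ and $I\subseteq[n]$,*

$$\mathbb P[X_I=y_I]\ge p^{|I|}\qquad\text{and}\qquad\mathbb P[\mathrm{dist}(X,y)\le h]\le e^{-pn/8}.$$

*Proof.* Prescribe a letter for each site. With probability $p$, a site rings exactly once and this ring is a refresh that writes the prescribed letter. These events are independent across sites. Prescribing $y_i$ proves the first bound. Prescribing a letter other than $y_i$ shows that $n\,\mathrm{dist}(X,y)$ dominates $\mathrm{Bin}(n,p)$, and Chernoff's inequality proves the second. ∎

The next two lemmas express locality. Their proofs are in Appendix A.

**Lemma 3.2.** *Fix a tree of height $H$ and the sequence at its top. The sequences $Y,Y'$ at any two leaves satisfy $\mathrm{Var}(\mathrm{dist}(Y,Y'))\le C/n$.*

**Lemma 3.3.** *Fix a rooted tree with at most $25$ edges and the sequence at its root. Prescribe letters at the leaves on a set $I$ of at most $d+1$ sites. The probability of seeing these letters extends to an entire function of the edge lengths. Its modulus is at most $2$ when all the lengths have modulus at most $\rho$.*

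### 3.2 Random trees

A *family* is the tree descending from one lineage at height $H$. A *clade* is the set of all leaves below one split, and its height is the height of that split.

A *template* $\mathcal S$ is a rooted binary tree with leaves $1,\dots,k$, where $k\le13$. Given a tuple $(u_1,\dots,u_k)$ of distinct leaves of the sample, each internal vertex $v$ of $\mathcal S$ determines the set $\{u_l:l\text{ lies below }v\}$. The tuple is a *true copy* of $\mathcal S$ if all of these sets are clades. Write $\Lambda(t)=\int_0^t\beta$.

**Lemma 3.4.**

1. *The number of leaves in a family is geometric with mean $e^{\Lambda(H)}$. Given this number, the unordered split heights are i.i.d. with density at most $C$.*
2. *Let $(t_v)$ be heights in $(0,H)$ for the internal vertices of $\mathcal S$, decreasing away from the root, and let $s$ be the root height. The expected number of true copies with these heights has density*

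$$\lambda(t)=2^{k-1}e^{\Lambda(H)-2\Lambda(s)}\prod_v\beta(t_v)e^{-\Lambda(t_v)} .$$

*Proof.* A split at height $t$ adds one lineage during $[0,t]$. So the density of having exactly $l$ splits, at heights $t_1>\dots>t_l$, is

$$l!\,e^{-\Lambda(H)}\prod_{j=1}^l\beta(t_j)e^{-\Lambda(t_j)} .$$

This gives part 1, with conditional density $\beta e^{-\Lambda}/(1-e^{-\Lambda(H)})\le C$.

For part 2, the expected number of lineages at height $s$ is $e^{\Lambda(H)-\Lambda(s)}$. There are $2^{k-1}$ ways to match the children of the template's vertices with the two offspring at each split. The prescribed splits contribute $\prod_v\beta(t_v)$. The probability of no other split on the edges of the copy is $\exp(-\Lambda(s)-\sum_v\Lambda(t_v))$. Multiplying these factors gives $\lambda$. ∎

### 3.3 Extrapolation and concentration

**Lemma 3.5.** *For integers $0\le r\le16$ and $K\ge1$, there is an explicit polynomial $\omega=\omega_{r,K}$ such that*

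$$\int_0^1\omega(u)\,u^r g(u)\,du=g(0)$$

*for all polynomials $g$ of degree at most $K$. On $[0,1]$ it satisfies $|\omega|\le CK^{34}$ and $|\omega'|\le CK^{36}$.*

*Proof.* Let $\phi_l(u)=P_l^{(r,0)}(1-2u)$ be the shifted Jacobi polynomials. By [Sze75, (4.3.3) and Theorem 7.32.1],

$$\int_0^1\phi_l\phi_{l'}u^r\,du=\frac{\mathbf 1\{l=l'\}}{2l+r+1},\qquad \max_{[0,1]}|\phi_l|=\phi_l(0)=\binom{l+r}{l}.$$

Take $\omega=\sum_{l=0}^K(2l+r+1)\phi_l(0)\phi_l$. The identity holds for $g=\phi_0,\dots,\phi_K$, and hence on their span. Summing the bounds gives $|\omega|\le CK^{2r+2}$. Markov's polynomial inequality gives $\max|\omega'|\le2K^2\max|\omega|$. ∎

We set $\omega=0$ outside $[0,1]$.

**Fact 3.6 (Bernstein's inequality [Ver18, Theorem 2.8.1]).** *Let $Z_1,\dots,Z_N$ be independent, with $\mathbb E\,e^{|Z_f|/B}\le2$. There is an absolute constant $c_0>0$ such that, for all $\eta>0$,*

$$\mathbb P\Big[\Big|\sum_f(Z_f-\mathbb EZ_f)\Big|>\eta N\Big]\le2\exp\big(-c_0N\min(\eta^2/B^2,\eta/B)\big).$$

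## 4 Reduction to Known Clades

In Sections 4 and 5.1 we assume that the founders live at height $H$. Section 5.2 removes this assumption. Family $f\in[N]$ has founder sequence $z_f$ and $m_f$ leaves. Let $D_f(s)$ be the expected distance between two of its leaves whose lineages split at height $s$.

A *cluster* is a set $A$ of at least two leaves such that $\mathrm{diam}(A)\le h$ and every leaf outside $A$ is at distance greater than $\mathrm{diam}(A)$ from every member of $A$. An *apparent copy* of a template is defined like a true copy, with clusters in place of clades. Apparent copies can be found from the sample.

A *pattern* $\pi$ consists of a template, a set $I$ of at most $d+1$ sites, and a letter for each leaf of the template and each site of $I$. A tuple *shows* $\pi$ if its sequences carry these letters. Given a kernel $\omega$ from Lemma 3.5, define

$$Z(\pi)=\sum_{\substack{\text{apparent copies }A\\ \text{showing }\pi}}\omega\Big(\frac{\mathrm{diam}(A)}h\Big),\qquad
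Z_f^*(\pi)=\sum_{\substack{\text{true copies }A\text{ in family }f\\ \text{showing }\pi}}\omega\Big(\frac{D_f(\mathrm{height}(A))}h\Big).$$

The main result of this section compares the observable count with the ideal one.

**Theorem 4.1.** *There is an event $\mathcal E$ of probability at least $1-CN^2e^{-pn/8}$ such that, for every pattern $\pi$ and every $0<\eta\le1$,*

$$\mathbb P\Big[\mathcal E\text{ and }\Big|Z(\pi)-\sum_f\mathbb EZ_f^*(\pi)\Big|>N\big(\eta+CK^{36}n^{-1/3}\big)\Big]\le2\exp\Big(-\frac{N\eta^2}{CK^{68}}\Big).$$

Section 4.1 studies $D_f$, and Section 4.2 proves the theorem.

### 4.1 Distance as a clock

**Lemma 4.2.** *We have $D_f(0)=0$, $D_f'(0)\in[2\kappa,2R]$, and $D_f'\ge\kappa$ on $[0,H]$. Moreover, $D_f$ has a holomorphic inverse $\psi_f$ on $|u|<\kappa H$. It maps $[0,\kappa H)$ into $[0,H)$ and satisfies $|\psi_f(u)|\le|u|/\kappa$ and $|\psi_f'(u)|\le1/\kappa$.*

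*Proof.* Apply Lemma 3.3 to a stem of length $H-s$ followed by two branches of length $s$. Sum over pairs of unequal letters and average over sites. This shows that $D_f$ is entire, with $|D_f|\le2q^2$ on $|s|\le\rho/2$.

Let $c_i(x)=\sum_{a\ne x_i}c(x,x^{i\to a})$, which lies in $[\kappa,R]$. Two independent branches of length $s$ started at $x$ disagree at site $i$ with probability $2s\,c_i(x)+O(s^2)$. Hence $D_f(0)=0$ and

$$D_f'(0)=\frac2n\sum_i(P_Hc_i)(z_f)\in[2\kappa,2R].$$

Cauchy's estimate gives $|D_f''|\le64q^2/\rho^2=\kappa/H$ on $|s|\le\rho/4$. So $\mathrm{Re}\,D_f'\ge\kappa$ on the disc $|s|\le H$. Integrating along segments gives

$$|D_f(s)-D_f(s')|\ge\kappa|s-s'|$$

on that disc. Thus $D_f$ is injective there, and $|D_f|\ge\kappa H$ on its boundary. By Rouché's theorem, the image contains $|u|<\kappa H$. The bounds on $\psi_f$ follow from the last display. Finally, $D_f$ is real and increasing on $[0,H]$ with $D_f(H)\ge\kappa H$, which gives the claim about real arguments. ∎

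### 4.2 Clusters and clades

Any two clusters are nested or disjoint. Indeed, suppose that $u\in A\cap A'$ and $\mathrm{diam}(A)\le\mathrm{diam}(A')$. Every member of $A$ is within $\mathrm{diam}(A')$ of $u$, so it belongs to $A'$.

*Proof of Theorem 4.1.* Let $\mathcal E$ be the event that all pairs of leaves from different families are at distance greater than $h$. Given the trees, different families evolve independently. By Lemma 3.1, each such pair violates $\mathcal E$ with probability at most $e^{-pn/8}$. The expected number of pairs is at most $CN^2$, which proves the bound on $\mathbb P[\mathcal E]$.

Let $Z_f$ be the statistic $Z(\pi)$ computed from family $f$ alone. The $Z_f$ are independent, and $Z(\pi)=\sum_fZ_f$ on $\mathcal E$. Distinct clusters of equal size are disjoint, as are distinct clades of equal size. Therefore

$$|Z_f|,\ |Z_f^*(\pi)|\le CK^{34}m_f .$$

Since $m_f$ is geometric with bounded mean, Fact 3.6 applies to the $Z_f$ with $B=CK^{34}$. It remains to show that

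$$\mathbb E|Z_f-Z_f^*(\pi)|\le CK^{36}n^{-1/3}.\tag{1}$$

Put $\tau=n^{-1/3}$. Call the family *good* if both of the following hold.

- (a) Any two leaves that split at height $s$ have distance within $\tau$ of $D_f(s)$.
- (b) The number $h$ and the values of $D_f$ at the split heights are pairwise more than $2\tau$ apart.

Condition on $m_f$. By Lemma 3.2 and Chebyshev's inequality, (a) fails with probability at most $Cm_f^2/(n\tau^2)=Cm_f^2\tau$. By Lemma 3.4 and the bound $D_f'\ge\kappa$, (b) fails with probability at most $Cm_f^2\tau$.

Suppose that the family is good. A clade of height $s$ has diameter within $\tau$ of $D_f(s)$, while all other leaves of the family are at distance greater than $D_f(s)+\tau$ from its members. So it is a cluster exactly when $D_f(s)\le h$.

Conversely, let $A$ be a cluster, and let $A'$ be the smallest clade containing it, of height $s$. Some pair in $A$ splits at height $s$, so $D_f(s)\le h+\tau$. By (b), $D_f(s)<h$. Each of the two halves of $A'$ is therefore a cluster or a single leaf. The set $A$ meets both halves, so by nesting it contains both. Hence $A=A'$.

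In a good family, then, the sums defining $Z_f$ and $Z_f^*(\pi)$ have the same terms, apart from terms of $Z_f^*(\pi)$ that vanish. Corresponding weights differ by at most $CK^{36}\tau/h$. Combining the good and bad cases gives

$$\mathbb E|Z_f-Z_f^*(\pi)|\le CK^{36}\tau\,\mathbb E\,m_f+CK^{34}\tau\,\mathbb E\,m_f^3 ,$$

which proves (1). ∎

## 5 Main Algorithm

This section proves Theorem 1.4. Section 5.1 computes the mean of the ideal count and exhibits patterns whose means have the ratios we need. Section 5.2 assembles the estimator.

### 5.1 Properties of the counts

A pattern is *simple* if it has two properties. First, for each site of $I$, there is exactly one way to label the internal vertices that minimizes the number of edges on which the letter changes. Second, no edge carries a change at two different sites.

Let $E_\pi$ be the set of edges that carry a change, directed from parent to child, and let $M=|E_\pi|$. For $x\in\Sigma^n$ and a vertex $v$, let $x^v$ be $x$ with its letters on $I$ replaced by the labels of $v$. Define the *rate factor* and *length factor*

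$$Q_\pi(x)=\mathbf 1\{x=x^{\mathrm{root}}\}\prod_{(v,w)\in E_\pi}c(x^v,x^w),\qquad
V_\pi=\int_{\mathcal U}\prod_{(v,w)\in E_\pi}(u_v-u_w)\,du .$$

Here $\mathcal U\subset\mathbb R^{k-2}$ is the set of height assignments that put the root at $1$, put the leaves at $0$, and decrease along edges. For a simple pattern we always use the kernel $\omega_{r,K}$ with $r=k-2+M$.

**Lemma 5.1.** *For a simple pattern with $M\le5$,*

$$\big|\mathbb EZ_f^*(\pi)-\gamma_fV_\pi\,(P_HQ_\pi)(z_f)\big|\le CK^{34}2^{-K}.$$

*The number $\gamma_f$ depends on $\pi$ only through $k$ and $M$. The main term is at least $1/C$.*

*Proof.* We expand at height zero, average over tree heights, and then change variables to distance.

*The leading coefficient.* Give the template heights $su$, where $u\in\mathcal U$, and attach it to $z_f$ by a stem of length $H-s$. Let $F(s,u)$ be the probability that its leaves show $\pi$. The tree has at most $25$ edges. By Lemma 3.3, $F$ is entire in $s$, and $|F|\le2$ on $|s|\le\rho/2$.

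To identify its first Taylor coefficients, we may hold $n$ fixed and let $s\downarrow0$. Condition on the sequence $x$ at the root of the template. The probability of more than $M$ substitutions below the root, at all sites together, is $O_n(s^{M+1})$. Showing $\pi$ requires at least $M$ substitutions. If there are exactly $M$, then $x=x^{\mathrm{root}}$, the substitutions are those of the minimal labeling, and no other site changes. Thus

$$F(s,u)=s^M\,(P_HQ_\pi)(z_f)\prod_{(v,w)\in E_\pi}(u_v-u_w)+O_n(s^{M+1}).\tag{2}$$

*Averaging over heights.* By Lemma 3.4, the expected number of true copies of height $s$ that show $\pi$ has density

$$s^{k-2}\int_{\mathcal U}\lambda(su)F(s,u)\,du=:s^rg(s).$$

The function $s\mapsto\lambda(su)$ is holomorphic and bounded by $C$ on $|s|\le\rho/2$. By (2) and the maximum principle, so is $F(s,u)/s^M$. These bounds do not depend on $n$. Hence $g$ is holomorphic and bounded by $C$ on this disc, and

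$$g(0)=2^{k-1}e^{\Lambda(H)}\beta(0)^{k-1}\,V_\pi\,(P_HQ_\pi)(z_f).$$

*Changing variables.* Substituting $s=\psi_f(hy)$ gives

$$\mathbb EZ_f^*(\pi)=\int_0^H\omega\Big(\frac{D_f(s)}h\Big)s^rg(s)\,ds=h^{r+1}\int_0^1\omega(y)\,y^r\,\tilde g(hy)\,dy,$$

where

$$\tilde g(\zeta)=\Big(\frac{\psi_f(\zeta)}{\zeta}\Big)^r g(\psi_f(\zeta))\,\psi_f'(\zeta).$$

By Lemma 4.2, $\tilde g$ is holomorphic and bounded by $C$ on $|\zeta|<\kappa H$. Since $h\le\kappa H/2$, its Taylor polynomial of degree $K$ approximates it to within $C2^{-K}$ on $[0,h]$. By Lemma 3.5, the last integral is therefore within $CK^{34}2^{-K}$ of $\tilde g(0)=g(0)/D_f'(0)^{r+1}$. This proves the estimate with

$$\gamma_f=2^{k-1}e^{\Lambda(H)}\beta(0)^{k-1}\big(h/D_f'(0)\big)^{r+1}\ge1/C .$$

Lemma 3.1 gives $(P_HQ_\pi)(z_f)\ge p^{d+1}\kappa^5$. Also, $V_\pi$ takes only finitely many values, all positive. So the main term is at least $1/C$. ∎

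**The comb.** The *comb* is the template with internal vertices $v_1,\dots,v_5$ and six leaves. For $l\le4$, the children of $v_l$ are leaf $l$ and $v_{l+1}$. The children of $v_5$ are leaves $5$ and $6$. For a letter $b\neq0$, define two assignments to its leaves:

$$\mathrm{rep}_b=(0,0,b,0,0,b),\qquad \mathrm{rev}_b=(0,0,b,b,b,0).$$

**Lemma 5.2.** *Each of these assignments has a unique minimal labeling, with root letter $0$ and two changes.*

- *For $\mathrm{rep}_b$, the changes are $0\to b$ on the edges to leaves $3$ and $6$.*
- *For $\mathrm{rev}_b$, they are $0\to b$ on $(v_2,v_3)$ and $b\to0$ on the edge to leaf $6$.*

*If $v_1$ has height $t$, the product of the two changed edge lengths, integrated over the other four heights, equals $t^6/180$ for $\mathrm{rep}_b$ and $t^6/720$ for $\mathrm{rev}_b$.*

*Proof.* The path from leaf $2$ to leaf $3$ and the path from leaf $5$ to leaf $6$ share no edge. Each has different letters at its ends, so at least two changes are needed. If there are exactly two, all edges off these paths are unchanged. This forces $v_1,v_2$ to carry the letter of leaf $1$, and $v_3,v_4,v_5$ to carry the letter of leaf $4$. The resulting labelings are the stated ones.

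Writing $t_l$ for the height of $v_l$, the two products are $t_3t_5$ and $(t_2-t_3)t_5$. Integrating over $t>t_2>t_3>t_4>t_5>0$ gives the stated values. ∎

**Patterns for couplings.** The *double comb* has $13$ leaves. One child of its root is a single leaf. The other is a vertex $w$, whose children are the roots of a left comb and a right comb. For sites $i\ne j$ and nonzero letters $a,b$, define two patterns on $I=\{i,j\}$.

| | Single leaf | Left comb | Right comb |
|---|---|---|---|
| Site $j$, in both patterns | $0$ | $\mathrm{rep}_b$ | $\mathrm{rev}_b$ |
| Site $i$, in $\pi^+$ | $0$ | all $a$ | all $0$ |
| Site $i$, in $\pi^-$ | $0$ | all $0$ | all $a$ |

**Lemma 5.3.** *Both patterns are simple, with $M=5$. Moreover, $V_{\pi^+}=V_{\pi^-}$, and*

$$Q_{\pi^+}(x)=e^{J_{ij}(a,b)}\,Q_{\pi^-}(x)\qquad\text{for all }x\in\Sigma^n .$$

*Proof.* At site $j$, each comb needs two changes. By Lemma 5.2, there is exactly one labeling with four changes, and it gives both $w$ and the root the letter $0$. At site $i$, a single change must separate one comb from the other seven leaves. The only such edge runs from $w$ to that comb. The five changed edges are distinct, so the patterns are simple.

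Let $t$ and $t'$ be the heights of the left and right comb roots. After integrating over the heights inside the combs, we get

$$V_{\pi^+}=\int_{0<t,t'<u_w<1}(u_w-t)\,\frac{t^6}{180}\cdot\frac{t'^6}{720}.$$

The formula for $V_{\pi^-}$ has $u_w-t'$ in place of $u_w-t$. Exchanging $t$ and $t'$ shows that the two are equal.

Both rate factors vanish unless $x_i=x_j=0$. In that case, put $x'=x^{i\to a}$, $y=x^{j\to b}$ and $y'=(x')^{j\to b}$. Then

$$Q_{\pi^+}(x)=c(x,x')\cdot c(x',y')^2\cdot c(x,y)\,c(y,x),$$

$$Q_{\pi^-}(x)=c(x,x')\cdot c(x,y)^2\cdot c(x',y')\,c(y',x').$$

By detailed balance, their ratio is

$$\frac{c(x',y')}{c(y',x')}\cdot\frac{c(y,x)}{c(x,y)}=\frac{\mu(y')\,\mu(x)}{\mu(x')\,\mu(y)}=e^{J_{ij}(a,b)}.\qquad∎$$

**Patterns for fields.** Fix a site $i$, a letter $a\ne0$, and a set $S$ of $d$ other sites. Let $\pi^{\mathrm{rep}}$ and $\pi^{\mathrm{rev}}$ be the patterns on the single comb that show $\mathrm{rep}_a$ and $\mathrm{rev}_a$, respectively, at site $i$, and show $0$ at all leaves on $S$.

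**Lemma 5.4.** *Both patterns are simple, with $M=2$, and $V_{\pi^{\mathrm{rep}}}=4V_{\pi^{\mathrm{rev}}}$. For all $x$,*

$$Q_{\pi^{\mathrm{rep}}}(x)=\exp\Big(\theta_i(a)+\sum_{j\notin S\cup\{i\}}J_{ij}(a,x_j)\Big)\,Q_{\pi^{\mathrm{rev}}}(x).$$

*Proof.* The first claims follow from Lemma 5.2. Both rate factors vanish unless $x$ is zero on $S\cup\{i\}$. In that case they equal $c(x,y)^2$ and $c(x,y)c(y,x)$, where $y=x^{i\to a}$. Their ratio is $\mu(y)/\mu(x)$. ∎

### 5.2 The estimator

Let $C_1$ be a large constant depending only on $q,d,\kappa$, to be fixed in the proof.

> **Algorithm 1**
>
> 1. Set $\eta=\varepsilon/C_1$. Let $K$ be the least positive integer with $K^{34}2^{-K}\le\eta$.
> 2. Compute all pairwise distances. List the apparent copies of the comb and of the double comb.
> 3. For all $i<j$ and $a,b\ne0$, set $\widehat J_{ij}(a,b)=\log\big(Z(\pi^+)/Z(\pi^-)\big)$.
> 4. For each $i$, let $S_i$ consist of the $d$ sites $j$ with the largest values of $\max_{a,b}|\widehat J_{ij}(a,b)|$.
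> 5. For all $i$ and $a\ne0$, set $\widehat\theta_i(a)=\log\big(Z(\pi^{\mathrm{rep}})/(4Z(\pi^{\mathrm{rev}}))\big)$, using $S=S_i$.
>
> Report failure if any of the counts used is not positive.

*Proof of Theorem 1.4.* We first move the founders to height $H$. The number $N'$ of lineages at that height is at least $N$. By Markov's inequality, $N'\le3e^{1/\kappa}N/\delta$ except with probability $\delta/3$. Condition on a history up to height $H$ for which this holds, and treat these lineages as the founders. The hypotheses of the theorem remain true for $N'$, with a constant that is still as large as we wish. From now on we write $N$ for $N'$.

*All counts are accurate.* We have $K\le C\log(2/\eta)$. Once $C_1$ is fixed, a large enough constant in the hypothesis $n\ge C\varepsilon^{-4}$ ensures that $K^{36}n^{-1/3}\le\eta$. The hypothesis $n\ge C\log(N/\delta)$ gives $\mathbb P[\mathcal E]\ge1-\delta/3$.

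Apply Theorem 4.1 to all coupling patterns, and to the field patterns for *every* choice of $S$. There are at most $Cn^{d+1}$ of these. By the lower bound on $N$, their total failure probability is at most $\delta/3$. Define

$$W(\pi)=V_\pi\sum_f\gamma_f\,(P_HQ_\pi)(z_f).$$

Outside the failure events, Lemma 5.1 gives $|Z(\pi)-W(\pi)|\le C\eta N$ and $W(\pi)\ge N/C$ for all of these patterns. The constants here do not depend on $C_1$. So for large $C_1$, all the counts are positive, and

$$|\log Z(\pi)-\log W(\pi)|\le C\eta .\tag{3}$$

*Couplings.* The patterns $\pi^+$ and $\pi^-$ have the same $k$ and $M$, and hence the same $\gamma_f$. By Lemma 5.3 and the linearity of $P_H$,

$$W(\pi^+)=e^{J_{ij}(a,b)}\,W(\pi^-).$$

By (3), every coupling is estimated to within some $\eta'\le C\eta$.

*Fields.* Suppose that $j\notin S_i$ and $J_{ij}\ne0$. At most $d$ sites interact with $i$, so $S_i$ contains a site $j'$ with $J_{ij'}=0$. In the entrywise maximum norm,

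$$\|J_{ij}\|\le\|\widehat J_{ij}\|+\eta'\le\|\widehat J_{ij'}\|+\eta'\le2\eta'.$$

Thus the sum in Lemma 5.4 has magnitude at most $2d\eta'$ for every $x$. Since $P_H$ preserves pointwise inequalities,

$$\Big|\log\frac{W(\pi^{\mathrm{rep}})}{4W(\pi^{\mathrm{rev}})}-\theta_i(a)\Big|\le2d\eta'.$$

Inequality (3) holds for every $S$, including the data-dependent set $S_i$. So the fields also have error at most $C\eta$. Choosing $C_1$ large makes all errors at most $\varepsilon$.

*Running time.* The distances take $O(m^2n)$ operations. A cluster of size $l\le13$ that contains a given leaf must consist of that leaf and its $l-1$ nearest neighbors. So all such clusters can be found in $O(m^2)$ operations. They yield $O(m)$ apparent copies. Each copy is weighted once and checked against at most $Cn^2$ patterns. ∎

*Proof of Corollary 1.5.* Let $b$ and $b'$ be the birth and death rates. Let $\chi(t)$ be the probability that a lineage at height $t$ has a sampled descendant. It solves

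$$\chi'=(b-b')\chi-b\chi^2,$$

with $\chi(0)$ equal to the sampling probability. So it is positive on $[0,1]$ and holomorphic near zero. The lineages with sampled descendants form a pure birth process of rate $\beta=b\chi$ [NMH94, LS13]. After decreasing $\kappa$, Definition 1.2 therefore holds conditionally on the lineages of this process at height $1$ and their sequences.

Let $N$ be the number of these lineages. If $N$ lies in the range allowed by Theorem 1.4 with failure probability $\delta/2$, apply that theorem. If $N$ is above the range, then so is $m\ge N$. Finally, suppose that $N$ is below the lower threshold $N_0$. Then $m$ is dominated by a sum of $\lceil N_0\rceil$ independent geometric variables of bounded mean. By Fact 3.6, $m\le CN_0$ except with probability $\delta/2$. ∎

## 6 Information-Theoretic Lower Bounds

In this section $q=2$, $d=1$ and $\kappa=1/4$. The substitution process is Glauber dynamics, which resamples each site at rate one from its conditional distribution.

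### 6.1 The number of sequences

**Theorem 6.1.** *Let $n\ge32$, $0<\varepsilon\le1/3$ and $\beta\equiv1$. Suppose that*

$$N\le\frac{\log\lfloor n/2\rfloor}{16\varepsilon^2}.$$

*Then every estimator fails to be $\varepsilon$-accurate with probability at least $1/2$ on some model, even if it is given the trees and all substitutions.*

*Proof.* Let all founders be the zero sequence, and let model $0$ be uniform. For $1\le l\le\lfloor n/2\rfloor$, let model $l$ have $J_{2l-1,2l}(1,1)=3\varepsilon$ as its only nonzero parameter. An $\varepsilon$-accurate estimate determines $l$.

All rates in model $0$ equal $1/2$. The rates in model $l$ differ from this at two sites only, and by at most $3\varepsilon/4$. The relative entropy of the two path laws is the expected time integral, summed over sites, of

$$c\log(2c)-c+\tfrac12\ \le\ 2\big(c-\tfrac12\big)^2,$$

where $c$ is the current rate in model $l$. This is at most $9\varepsilon^2/4$ per unit of branch length. The trees have the same law in all models, with expected total length $(e-1)N$. Hence the divergence of model $l$ from model $0$ is at most $4N\varepsilon^2$.

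For uniformly random $l$, this also bounds the mutual information between $l$ and the data. By Fano's inequality, the success probability is at most

$$\frac{4N\varepsilon^2+\log2}{\log\lfloor n/2\rfloor}\le\frac12 .\qquad∎$$

### 6.2 The need for close relatives

**Proposition 6.2.** *There are two models, one with $J=0$ and one with $J_{12}(1,1)=1/2$, and a founder distribution for each, with the following properties.*

1. *If lineages never split, the two samples have the same law for every $N$.*
2. *If $\beta\equiv1$, then in both cases the empirical distribution of the sample converges almost surely to the second model as $N\to\infty$.*

*Proof.* Write $\sigma_i=2x_i-1$, and let

$$\mu_1(x)=2^{-n}\big(1+\tanh(1/8)\,\sigma_1\sigma_2\big)\propto e^{\sigma_1\sigma_2/8}.$$

This model has $J_{12}(1,1)=1/2$. Draw its founders independently from $\mu_1$, so that every leaf has law $\mu_1$.

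For the uniform model, draw the founders independently from $2^{-n}(1+e^2\tanh(1/8)\,\sigma_1\sigma_2)$. This is a distribution because $e^2\tanh(1/8)<1$. In the uniform model $L(\sigma_1\sigma_2)=-2\sigma_1\sigma_2$, so after one unit of time every leaf again has law $\mu_1$.

Without splits, both samples consist of $N$ independent draws from $\mu_1$. With splits, the families are i.i.d., and the law of large numbers gives the second claim. ∎

In particular, maximum likelihood and pseudolikelihood, applied as if the leaves were independent, report a coupling of $1/2$ in the limit between two sites that evolve independently. Algorithm 1 avoids this error because it uses the joint law of related sequences.

## References

- [BGS18] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 2018.
- [Bre15] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
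- [CMLC26] P. Chiarantoni, M. Mahboubi, J. Lamanna, V. Carnevale. Recurrence in sequence space: how epistasis mimics shared ancestry. arXiv:2611.00360.
- [DLB23] N. Dietler, U. Lupo, A.-F. Bitbol. Impact of phylogeny on structural contact inference from protein sequence data. *J. R. Soc. Interface*, 2023.
- [ELL+13] M. Ekeberg, C. Lövkvist, Y. Lan, M. Weigt, E. Aurell. Improved contact prediction in proteins: using pseudolikelihoods to infer Potts models. *Phys. Rev. E*, 2013.
- [Fel85] J. Felsenstein. Phylogenies and the comparative method. *Am. Nat.*, 1985.
- [GMM25a] J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. *STOC*, 2025.
- [GMM25b] J. Gaitonde, A. Moitra, E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.
- [HB98] A. Halpern, W. Bruno. Evolutionary distances for protein-coding sequences: modeling site-specific residue frequencies. *Mol. Biol. Evol.*, 1998.
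- [KM17] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- [LGLS99] A. Lapedes, B. Giraud, L. Liu, G. Stormo. Correlated mutations in models of protein sequences: phylogenetic and structural effects. *IMS Lecture Notes–Monograph Series*, 1999.
- [LMS+26] J. Lamanna, E. Mowlaei, X. Shi, S. Kumar, V. Carnevale. Learning deep phylogeny through epistasis-aware geometry. arXiv:2604.22997.
- [LS13] A. Lambert, T. Stadler. Birth–death models and coalescent point processes: the shape and probability of reconstructed phylogenies. *Theor. Popul. Biol.*, 2013.
- [MPL+11] F. Morcos et al. Direct-coupling analysis of residue coevolution captures native contacts across many protein families. *PNAS*, 2011.
- [NMH94] S. Nee, R. May, P. Harvey. The reconstructed evolutionary process. *Phil. Trans. R. Soc. B*, 1994.
- [OL14] B. Obermayer, E. Levine. Inverse Ising inference with correlated samples. *New J. Phys.*, 2014.
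- [PDB+23] S. Prillo et al. CherryML: scalable maximum likelihood estimation of phylogenetic models. *Nature Methods*, 2023.
- [QC18] C. Qin, L. Colwell. Power law tails in phylogenetic systems. *PNAS*, 2018.
- [RBW19] E. Rodriguez Horta, P. Barrat-Charlaix, M. Weigt. Toward inferring Potts models for phylogenetically correlated sequence data. *Entropy*, 2019.
- [SMD+24] D. Stilck França, L. Markovich, V. Dobrovitski, A. Werner, J. Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. *Nature Communications*, 2024.
- [SWMM26] E. Shen, T. Wu, M. Majid, A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.
- [Sze75] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [VMLC16] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

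## Appendix A. Locality Estimates

Both proofs adapt standard arguments for interacting particle systems.

*Proof of Lemma 3.2.* Let $\xi_i=\mathbf 1\{Y_i\ne Y_i'\}$. For $l\ge0$, run a second process with the same clocks and random choices, but delete all rings at sites more than $l$ steps from $i$ in $G$. Let $\xi_i^{(l)}$ be the corresponding indicator.

Suppose that the two processes disagree at site $i$ on one of the two lineages. At any site within distance $l$ of $i$, the first disagreement occurs at a ring of that site, when some neighbor already disagrees. Tracing backward gives a path $i=i_0,i_1,\dots,i_l$ in $G$ whose sites ring in reverse time order. A union bound over paths and the two lineages gives

$$\mathbb P\big[\xi_i\ne\xi_i^{(l)}\big]\le2d^l\frac{(RH)^{l+1}}{(l+1)!}\le\frac{2d^l}{l!}.$$

If $i$ and $j$ are more than $2l$ steps apart, then $\xi_i^{(l)}$ and $\xi_j^{(l)}$ depend on disjoint sets of clocks and are independent. So $|\mathrm{Cov}(\xi_i,\xi_j)|\le8d^l/l!$. At most $2d^{2l+2}$ sites are at distance $2l+1$ or $2l+2$ from $i$, and sites in other components of $G$ contribute nothing. Therefore

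$$\sum_j|\mathrm{Cov}(\xi_i,\xi_j)|\le1+16d^2\sum_{l\ge0}\frac{d^{3l}}{l!}\le C .$$

Summing over $i$ and dividing by $n^2$ proves the lemma. ∎

*Proof of Lemma 3.3.* For a leaf $v$, let $\Phi_v(x)$ be the indicator that $x$ carries the prescribed letters on $I$. For every other vertex, define recursively

$$\Phi_v=\prod_{w\text{ child of }v}e^{\ell_{vw}L}\,\Phi_w,$$

where $\ell_{vw}$ is the edge length. The desired probability is $\Phi_{\mathrm{root}}$ evaluated at the root sequence. It is entire because $L$ is a finite matrix.

Expand all the exponentials. Consider a term that applies $L$ exactly $l_{vw}$ times on each edge $(v,w)$, with $\sum l_{vw}=l\ge1$. Write each $L$ as $\sum_iL_i$. The operator $L_i$ has three properties:

- It annihilates functions that do not depend on site $i$.
- It adds at most $d$ sites to those on which a function depends.
- It multiplies the supremum norm by at most $2R$.

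Every function arising in the expansion thus depends on at most $d+1+dl\le3dl$ sites. So each of the $l$ applications of $L$ has at most $3dl$ nonzero choices, and the term has supremum norm at most $(6Rdl)^l$, apart from its scalar coefficient.

By the multinomial theorem, the moduli of the coefficients $\prod\ell_{vw}^{\,l_{vw}}/l_{vw}!$ of total degree $l$ sum to at most $(25\rho)^l/l!$. Since $l^l\le e^l\,l!$, the whole contribution of degree $l$ is at most

$$(150\,eRd\rho)^l\le2^{-l}.$$

The term of degree zero is at most $1$. Summing over $l$ gives the bound $2$. ∎
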